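# The Secretary Problem with Predictions: Fixing Only the Favorite's Position Is Worse than Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary problem with predictions, an algorithm is *consistent* if it always hires the best candidate when the predicted values are exact. Its *robustness* is its worst-case competitive ratio under arbitrary predictions. Karisani, Daneshvaramoli, Beyhaghi, Hajiesmaili and Musco (2026) let the algorithm choose the interview order. They place the top-predicted candidate at a fixed time, leave the others in uniformly random order, and obtain robustness $0.262$.

We determine the limit of such schedules to four decimal places. No consistent algorithm of this form has robustness above $0.30391$, whichever time and hiring rule it uses, and we give one with robustness $0.30388$. Chen and Tang (2026) showed that the optimum in uniformly random order is about $0.306$. Fixing only the top-predicted candidate's position is therefore strictly worse, in the worst case, than not controlling the order. We also show that if this position is drawn from any distribution, with the others still in uniformly random order, no consistent algorithm has robustness $0.365<1/e$.

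## 1 Introduction

In the secretary problem, candidates arrive one at a time, and each must be hired or rejected on arrival. In random order, Dynkin's rule achieves the optimal competitive ratio $1/e$ [Dyn63].

Fujii and Yoshida [FY24] added a prediction $\hat v_i$ of each value $v_i$. Their algorithm has ratio $\max\{0.215,\frac{1-\epsilon}{1+\epsilon}\}$, where $\epsilon=\max_i|1-\hat v_i/v_i|$. Chen and Tang [CT26] recently found the optimal constant for this Random Order Secretary Problem (ROSP). It is $S^\star\approx0.306$.

Karisani et al. [KDB+26] introduced the Chosen Order Secretary Problem (COSP), where the schedule may depend on the predictions. They interview the top-predicted candidate, whom we call the *favorite*, at time $\beta=0.64$. All others receive independent uniform times in $[0,1]$. We call an algorithm with such a schedule, for any fixed $\beta$, *pinned*. They prove the constant $0.262$, ask what limits apply to chosen orders, and suggest a random $\beta$ as future work.

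### 1.1 Our Contributions

Let $\beta^*$ be the unique root in $[2/3,1]$ of
$$\beta e^{1/\beta-2}=(1-\beta)(2-\beta),$$
and let $R^*=1-\beta^*$. Then $0.30390<R^*<0.30391$.

**Upper bound for a fixed position.** Every consistent pinned algorithm has robustness at most $R^*$ (Theorem 1). The algorithm may randomize its decisions, use numerical values, see the whole schedule in advance, and choose $\beta$ from the predictions. Since $R^*<S^\star$, every such algorithm is less robust than the best random-order algorithm.

**A nearly matching algorithm.** A consistent algorithm pinned at $0.69612$ hires the best candidate with probability at least $0.30388$ on every instance (Theorem 2). A gap of less than $3\cdot10^{-5}$ remains. We do not prove the full $\frac{1-\epsilon}{1+\epsilon}$ guarantee for this algorithm.

**Upper bound for a random position.** If the favorite's position is random and the others stay in uniformly random order, consistency rules out robustness $0.365$ (Theorem 3). Thus a distribution over $\beta$ cannot recover $1/e$.

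### 1.2 Technical Overview

When the favorite arrives and beats everyone so far, it may be the best candidate or only the second best. Karisani et al. observed this difficulty, and it motivates their randomized decisions. We turn it into one inequality for each number of badly underestimated candidates. For $\beta\ge1/2$, these inequalities bound the robustness by $\beta e^{1/\beta-2}/(2-\beta)$.

This is not enough: at $\beta=1/2$ the bound is $1/3$. So we add the instance with a single underestimated candidate, which forces the algorithm to accept the first surprise early. A geometric weighting of the inequalities, with its first two terms removed, shows that this costs too much for every $\beta\le0.64$.

For the algorithm, the difficulty is that consistency forbids hiring an exactly predicted candidate other than the favorite until an error is seen. We compensate those candidates at time $\beta$. The favorite is hired less often when candidates whose predictions exceed its true value are still to come.

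### 1.3 Related Works

The earlier upper bounds for ROSP were $0.348$ [FY24] and $1/3$ [CL24]. Like the tight bound of [CT26], they raise some values far above an exactly predicted favorite. We use such instances too, and Theorem 3 adapts the sentinel problem of [CT26]. Our comparison with random order uses Theorem 2.2 of [CT26] and their numerical value of $S^\star$. That theorem gives a consistent algorithm that hires the best candidate with probability at least $S^\star$. Our special treatment of the second prediction is also close to theirs. Kang [Kan26] schedules the favorite as well, and obtains $0.229$.

Several of our tools are standard:

- the Ramsey reduction to ranks [MSM85];
- priors on an unknown number of candidates [PS72] and continuous arrival times [Bru84];
- linear constraints on hiring probabilities [BJS14];
- dividing an acceptance probability by a survival probability, as in online rounding [Ala14].

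### 1.4 Outline of the Paper

Section 2 fixes notation. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. The appendix contains two technical proofs and the numerical values.

## 2 Preliminaries

There are $n$ candidates with predictions $\hat v_1>\dots>\hat v_n>0$. We set $\hat v_j=0$ for $j>n$. The true values are positive and are fixed before the schedule is drawn. As in [KDB+26], we take them to be distinct. The best candidate is $i^*$, with value $v^*$.

Candidate 1 is the favorite, and the others are *regular*. A *record* is a candidate better than all earlier ones. An algorithm *pinned at $\beta$* sets $t_1=\beta$ and draws the other arrival times $t_i$ independently and uniformly from $[0,1]$.

An algorithm is *consistent* if it hires candidate 1 with probability one when $v=\hat v$. Every algorithm with ratio at least $\frac{1-\epsilon}{1+\epsilon}$ is consistent. An algorithm has *robustness $r$* if $\mathbb E[\mathrm{ALG}]\ge rv^*$ for all $n$, $\hat v$ and $v$.

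Define
$$T(b)=be^{1/b-2},\qquad f(b)=\frac{T(b)}{2-b}.$$
Since $(\ln f)'(b)=\frac{3b-2}{b^2(2-b)}$, the function $f$ decreases up to $2/3$ and then increases. By definition, $f(\beta^*)=R^*$.

## 3 Upper Bound for a Fixed Position

We first reduce to a problem about ranks, and then treat three ranges of $\beta$.

### 3.1 The Stream Problem

An unknown number $m$ of ranked items arrive at independent uniform times in $[0,1]$. A *stream rule with horizon $\beta$* sees their times and relative ranks. It may randomize, and may hire one record before time $\beta$.

Let $W_m$ be the probability that it hires the best item, and $S_m$ the probability that it hires nothing, with $S_0=1$. Put
$$L_m=W_m+(1-\beta)S_{m-1}.$$

**Lemma 1.** *For every $M$ and $\eta>0$ there are $n$ and predictions with the following property. Suppose a consistent algorithm pinned at some $\beta$ has ratio at least $r+\eta$ on all instances with these predictions. Then $1-\beta\ge r$, and some stream rule with horizon $\beta$ satisfies*
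$$W_1\ge r,\qquad L_m\ge(2-\beta)r\quad(1\le m\le M).\tag{1}$$

Let $s_k(t)$ be the probability of no hire before $t$, given exactly $k$ arrivals before $t$. Let $a_k(t)$ be the probability of hiring the $k$-th arrival, given that it comes at time $t$ and is a record.

Under either condition, the earlier items have independent uniform times in $[0,t]$ and uniformly random relative ranks. This remains true if we are told whether the current record is the best item. So these functions do not depend on $m$, and $a_{k+1}\le s_k$.

**Lemma 2.** *Let $0<z<1$, $p=1-z$, $x=x(t)=p+zt$ and $b=x(\beta)$. Suppose $b\ge1/2$, and define*
$$\lambda(u)=\max\Big\{0,\ln\frac u{T(b)}\Big\},\qquad Y=\int_0^p\lambda(u)\,du,\qquad \Gamma(t)=\sum_{k\ge0}\big(s_k(t)-a_{k+1}(t)\big)\frac{(zt)^k}{x^{k+1}}.$$
*Every stream rule with horizon $\beta$ satisfies*
$$\sum_{m\ge1}z^{m-1}L_m\le\frac{T(b)-Y}{pz}-\int_0^\beta\lambda(x)\Gamma(t)\,dt.\tag{2}$$

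Both lemmas are proved in the appendix.

### 3.2 Competitive Ratio Bound

**Theorem 1.** *For every $\eta>0$ there are $n$ and predictions such that every consistent pinned algorithm, whatever its $\beta$, has ratio below $R^*+\eta$ on some instance with these predictions.*

*Proof.* Take $M$ large, depending only on $\eta$, and use the predictions that Lemma 1 gives for $M$ and $\eta/2$. If the claim fails, the conclusions of that lemma hold with $r=R^*+\eta/2$.

**Case 1: $\beta\ge\beta^*$.** Here $r\le1-\beta\le R^*$, a contradiction.

**Case 2: $0.64\le\beta\le\beta^*$.** By (1) and (2),
$$(2-\beta)r(1-z^M)\le T(b)/z.$$
Take $z=1-M^{-1/2}$. Then $r\le f(\beta)+o(1)$ as $M\to\infty$, uniformly in $\beta$. Since $f(0.64)<0.30384<R^*=f(\beta^*)$, we have $f\le R^*$ on this interval. This is a contradiction.

**Case 3: $\beta\le0.64$.** The inequalities (1) also hold with $r_0=0.3039$ in place of $r$. In particular, $\beta\ge W_1\ge r_0$. Choose $z=0.35/(1-\beta)$. Then
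$$b=0.65,\qquad \tfrac1{36}\le p\le\tfrac12,\qquad T:=T(b)=0.409703\ldots$$

We first compute $L_1$ and $L_2$. Put $c(t)=t\,(s_1(t)-a_2(t))$. Since $W_1=\int_0^\beta a_1$ and $t\,s_1(t)=\int_0^t(1-a_1)$, we have
$$0\le c(t)\le\min\{t,\ \beta-r_0\}.\tag{3}$$
Also $W_2=\int_0^\beta\big((1-t)a_1+ta_2\big)\,dt$ and $S_1=1-W_1$. The terms in $a_1$ cancel in $L_2$, leaving
$$L_1\ge1-(\beta-r_0),\qquad L_2=\frac{1+(1-\beta)^2}2-\int_0^\beta c(t)\,dt.$$
Keep only the term $k=1$ of $\Gamma$, which is $zc(t)/x^2$. Subtracting $L_1+zL_2$ from (2) gives
$$\sum_{m\ge3}z^{m-1}L_m\le\frac{T-Y}{pz}-1+(\beta-r_0)-z\,\frac{1+(1-\beta)^2}2+z\int_0^\beta c(t)\Big(1-\frac{\lambda(x)}{x^2}\Big)dt.\tag{4}$$

On $[T,b]$, the function $1-\lambda(x)/x^2$ decreases and has antiderivative $x+(1+\ln(x/T))/x$. It lies in $(0,0.004)$ at $0.56$ and is negative at $0.57$. Its integral over $[T,0.56]$ is below $0.0533$, so its positive part has integral below $0.054$.

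Use the first bound in (3) where $x\le T$, and the second elsewhere. The last term of (4) is then at most
$$\frac{(0.41-p)_+^2}{2z}+0.054\,(\beta-r_0).$$

By (1), the left side of (4) is at least $(2-\beta)r_0z^2/p-z^M/p$. Multiply both bounds by $z$ and substitute $z(1-\beta)=0.35$. We obtain $\Delta\le z^M/p\le36(35/36)^M$, where
$$\Delta=\frac{r_0(z+0.35)z^2-T+Y}{p}+z+\frac{z^2+0.1225}2-1.054\,(0.6961z-0.35)-\frac{(0.41-p)_+^2}2.$$
Expanding with $z=1-p$,
$$\Delta\ge\frac{0.00056}p+0.0720-0.2483p+0.1961p^2-\frac{(0.41-p)_+^2}2+\frac Yp.$$
It remains to show $\Delta>0.002$, which is a contradiction for large $M$. For $p\le0.41$, the last bound gives
$$\Delta\ge0.00056/p-0.01205+0.1617p-0.3039p^2.$$

*Case (3.1): $p\le0.2$.* Here $\Delta\ge0.00056/p+0.1p-0.01205\ge2\sqrt{0.000056}-0.01205>0.002$.

*Case (3.2): $0.2\le p\le0.41$.* Drop the term in $1/p$. The remaining quadratic is concave and exceeds $0.003$ at both endpoints.

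*Case (3.3): $p=0.41+w\le1/2$ with $w\ge0$.* Since $\ln(u/T)\ge(u-T)/p$ on $[T,p]$, we have $Y/p\ge2w^2$. Hence $\Delta\ge0.0031-0.088w+2w^2>0.002$. ∎

## 4 A Nearly Optimal Pinned Algorithm

Throughout this section,
$$R=0.30388,\qquad \beta=1-R,\qquad \tau=1-2R.$$

### 4.1 Algorithm Intuition

A regular candidate is *underrated* if $v_i>\hat v_i$ and *overrated* if $v_i<\hat v_i$. In either case it is a *mistake*.

A mistake $j\ge3$ *unlocks* every regular candidate. If candidate 2 is a mistake, it unlocks only the underrated candidates and those with value above $\hat v_5$. This restriction protects candidate 3 when only the first two predictions are wrong.

Let $B$ be the set of regular candidates arriving before $\beta$. Let $\sigma(B)$ be the probability that Step 1 below hires nobody when the members of $B$ receive fresh uniform times in $[0,\beta]$. An algorithm that reaches time $\beta$ has seen all their values, so it knows $\sigma(B)$.

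Let $J$ be the number of predictions that exceed $v_1$. Set $g(B)=1$ if $J\le1$, and $g(B)=\mathbf 1[2\in B]/\beta$ if $J=2$. For $J\ge3$, set
$$g(B)=\frac{|B\cap\{3,\dots,J\}|}{\beta(J-2)}\cdot\frac{1+2\cdot\mathbf 1[2\in B]}{1+2\beta}.$$
The function $g$ is nondecreasing in $B$ and has mean 1. Using it as a weight costs the favorite nothing when the favorite is best. It helps each of the candidates $2,\dots,J$ when that candidate comes after $\beta$.

**Algorithm 1** (pinned at $\beta$).

1. Hire a regular record $i$ arriving at time $t>\tau$ if at least one of the following holds:
   - (a) a mistake that unlocks $i$ arrived earlier;
   - (b) $t<\beta$ and $i$ is underrated;
   - (c) $t>\beta$, $i=2$ and $v_2>\hat v_4$.
2. At time $\beta$, hire the favorite if $v_1=\hat v_1$ and no mistake has arrived. Otherwise, if the favorite is a record, hire it with probability $R\,g(B)/\sigma(B)$.

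Step 1 hires nobody before $\beta$ if the best member of $B$ arrives by $\tau$. So $\sigma\ge\tau/\beta>0.56$, while $Rg\le3R/(\beta(1+2\beta))<0.55$. Hence Step 2 is well defined.

### 4.2 Competitive Ratio Guarantee

**Theorem 2.** *Algorithm 1 is consistent. On every instance it hires the best candidate with probability at least $0.30388$.*

*Proof.* With exact predictions, nobody is hired before $\beta$, and then the favorite is hired. This proves consistency. Let $P$ be the probability of hiring $i^*$.

**Case 0: $i^*=1$.** The factor $\sigma$ cancels, so $P\ge R\,\mathbb E[g]=R$.

From now on $i^*$ is regular, with arrival time $t^*$. A *trigger* is a mistake other than $i^*$ that unlocks $i^*$. Let there be $m$ triggers, of which $k$ are overrated. Let $Z$ be the arrival time of the first one, with $Z=\infty$ if $m=0$.

Until $i^*$ arrives, rules (a) and (b) hire nobody before $Z$. They also do not hire the first trigger if it is overrated. Indeed, the only other mistake that can fail to be a trigger is candidate 2, and only when $v^*\le\hat v_5$. It is then overrated and unlocks only underrated candidates, which are triggers.

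For $t>\tau$, let $y$ be the best regular candidate other than $i^*$ that arrives before $t$. Define the events
$$A_t=\{Z<t,\ t_y\le\tau\},\qquad A'_t=\{Z<t,\ t_y\le\max(\tau,Z)\}.$$
Conditioning on the set of arrivals before $t$ gives
$$\Pr[A_t]=\frac\tau t\big(1-(1-t)^m\big),\qquad \Pr[A'_t]\ge\mathbb E\Big[\frac{\max(\tau,Z)}t\,\mathbf 1[Z<t]\Big].\tag{5}$$
The second bound is an equality on sets where $y$ is not a trigger. If $y$ is a trigger, the event is unchanged when $Z$ is replaced by the first time of another trigger, capped at $t$. That time is independent of $t_y$ and is at least $Z$.

If $t^*=t$ and $A_t$ holds, then $i^*$ is hired unless the favorite is. The same is true of $A'_t$ if $m=k$ and rule (c) hires nobody before $t$.

Let $W$ be the probability of hiring $i^*$ before $\beta$. Let $S$ be the probability of reaching $\beta$ given $t^*>\beta$. Put $L=W+RS$, and define
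$$\psi(s)=s\ln\frac\beta s+\frac{sR}\beta,\qquad D_m=\int_\tau^\beta\frac\tau t(1-t)^m\,dt,\qquad C_m=\int_\tau^\beta(1-t)^m\ln\frac t\tau\,dt.$$
Our parameters satisfy $\psi(\tau)\ge R+R^2$ and $\psi'(s)\ge-\ln(s/\tau)$ (Appendix A.3). Note that $1-\tau/\beta=R/\beta>0.436$.

Using (5) and $S\ge\Pr[A_\beta]+R^m$, we get
$$L\ge R+R^2-D_m+(R/\beta)R^{m+1}.\tag{6}$$
If $m=k$, we may use $A'_t$ instead. With $\Theta=\min(\beta,\max(\tau,Z))$, this gives
$$L\ge\mathbb E[\psi(\Theta)]=\psi(\tau)+\int_\tau^\beta(1-s)^m\psi'(s)\,ds\ge R+R^2-C_m.\tag{7}$$

Let $G=\mathbb E[g\mid t^*>\beta]\le1$. The coin in Step 2 hires the favorite before $i^*$ arrives with probability at most $R^2G$. Let $\omega$ be the probability that $i^*$ is reached after $\beta$ and rejected. Then $\omega\le\int_\beta^1(1-t)^m\,dt=R^{m+1}/(m+1)$.

If the favorite is second best, only $i^*$ can be a record after $\beta$. Thus
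$$P\ge L-R^2G-\omega\qquad\text{if the favorite is second best and }v_1\ne\hat v_1.\tag{8}$$

**Case 1: $i^*$ is underrated.** Every other mistake is a trigger. If $m=0$, then $P\ge\beta-\tau=R$.

Let $m\ge1$. Rule (b) also hires $i^*$ when it precedes all triggers, so
$$L\ge\psi(\tau)+\int_\tau^\beta\Big(1-\frac\tau t\Big)(1-t)^m\,dt+\frac R\beta R^{m+1}\ge R+R^2+0.79R^{m+1}.$$
Here we used $(1-t)^m\ge(1-t)R^{m-1}$.

If $v_1=\hat v_1$, then $\omega=0$. The certain hire in Step 2 then costs $(1-R)R^{m+1}$ more than the coin would. Otherwise $\omega\le R^{m+1}/2$. Either loss is below $0.79R^{m+1}$.

The remaining loss is at most $R^2$. This is clear if the favorite is second best. Otherwise the coin can hire it only if the second best also comes after $\beta$, which costs at most $R^3$. A regular hire in $(\beta,t^*)$ requires $t_y>\beta$, which costs at most $\int_\beta^1(1-\beta/t)\,dt$. These two terms sum to less than $0.080<R^2$. Hence $P\ge R$.

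**Preparation for Cases 2–4.** Now $v^*\le\hat v_{i^*}$. So $v_1\ne\hat v_1$ and $i^*\le J$, and
$$G=1-\frac1{J-2}\ \text{ if }i^*\ge3,\qquad G\le\frac1{1+2\beta}<0.4181\ \text{ if }i^*=2.$$
We need two more facts.

(F1) *The favorite is hired before $i^*$ arrives only if an overrated mistake $j\ge3$ arrives before $\beta$.* Indeed, $g>0$ and $i^*\notin B$ require some $j\in B\cap\{3,\dots,J\}$. The favorite is a record, so $v_j<v_1<\hat v_j$.

(F2) *If the favorite is not second best, the probability that $A'_{t^*}$ holds and the favorite is hired before $t^*$ is at most $GR^3/2<0.0141G$.* By (F1), this event has $Z<\beta$, so $t_y<\beta$. The second best cannot precede $\beta$, so it must follow $t^*$. By monotonicity of $g$, the probability is at most $\int_\beta^1(1-t)RG\,dt$.

**Case 2: $i^*$ is not underrated and $v^*\le\hat v_4$.** If $v^*>\hat v_5$, the members of $\{2,3,4\}\setminus\{i^*\}$ are overrated triggers. Otherwise the members of $\{3,4,5\}\setminus\{i^*\}$ are. So $k\ge2$, and rule (c) never applies.

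*Case (2.1): the favorite is second best.* All of $3,\dots,J$ except $i^*$ are overrated triggers. Hence $1-G\ge1/(k+1)$.

Suppose $m=k$. By (7) and (8), it suffices to check $(m+1)C_m+R^{m+1}\le R^2$. For $m=2$ the left side is below $0.078$. For $m\ge3$ it is at most $(1-\tau)^4\ln(\beta/\tau)+R^4<0.087$.

Suppose $m>k$. The last term of (6) exceeds $\omega$, so it suffices to check $mD_m\le R^2$. We have $3D_3<0.078$, and $mD_m\le(1-\tau)^{m+1}<0.083$ for $m\ge4$.

*Case (2.2): the favorite is not second best.* If $m\ge3$, then $\int_\tau^1\Pr[A_t]\,dt>0.340$. If $m=k=2$, then
$$\int_\tau^1\Pr[A'_t]\,dt\ge\tau\ln\frac1\tau-\int_\tau^1(1-s)^2(1+\ln s)\,ds>0.339.$$
By (F2), $P>0.32$.

**Case 3: $i^*=3$ and $\hat v_4<v_3\le\hat v_3$.** Candidate 2 is an overrated trigger.

*Case (3.1): $m=1$.* By (F1), the favorite is not hired before $i^*$. We claim that, given $t^*=t>\tau$, the success probability is at least
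$$Q(t)=t-\frac{t^2-\tau^2}2.$$
If $v_2\le\hat v_4$, only candidate 4 can be hired instead. So we succeed when $t_2<t$, unless $\max(\tau,t_2)<t_4<t$. If $v_2>\hat v_4$, we succeed when $t_2<\min(t,\beta)$, and $\min(t,\beta)\ge Q(t)$. Thus $P\ge\int_\tau^1Q>0.313$.

*Case (3.2): $m\ge2$ and the favorite is second best.* If $k\ge2$, the calculation in Case (2.1) applies. If $k=1$, then $J=3$ and $G=0$. By (6) and (8), $P\ge R+R^2-D_2>R$.

*Case (3.3): $m\ge2$ and the favorite is not second best.* For $m\ge3$, use $A_t$ as in Case (2.2). For $m=2$, let $j$ be the other trigger. The event $\{t_j<t\}\cap A_t$ has probability $\tau$. Given $t_j>t$, the argument of Case (3.1) applies. By (F2),
$$P\ge\int_\tau^1\big(\tau+(1-t)Q(t)\big)\,dt-0.0141>0.313.$$

**Case 4: $i^*=2$ and $\hat v_4<v_2\le\hat v_2$.** Rule (c) gives $\omega=0$, and $R^2G<0.0387$. By (F1), we succeed whenever $\beta<t^*<Z$. If $m=0$, this gives $P\ge R$.

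*Case (4.1): $m\ge2$.* If the favorite is second best, then $P\ge R+R^2-D_2-0.0387>0.305$. Otherwise use $A_t$, together with $\{Z>t\}$ for $t>\beta$. By (F2), $P\ge\tau\ln(1/\tau)-D_2-0.006>0.309$.

*Case (4.2): $m=k=1$.* If the favorite is second best, then $P\ge R+R^2-C_1-0.0387>0.318$. Otherwise, by (5) and (F2),
$$P\ge\int_\tau^1\frac{t^2+\tau^2}{2t}\,dt+\frac{R^2}2-0.006>0.323.$$

*Case (4.3): $m=1$ and $k=0$.* By (F1), the favorite is not hired before $i^*$. For $t\in(\tau,\beta)$ we have $\Pr[A_t]=\tau$. For $t>\beta$ we succeed on three disjoint events:

- $Z>t$, with probability $1-t$;
- $Z<\beta$ and $t_y\le\tau$, with probability at least $\beta\tau/t$;
- $\beta<Z<t$ and $t_y\le Z$, with probability at least $(t^2-\beta^2)/(2t)$.

The last two bounds follow by conditioning as in (5). In the last event the trigger is not hired, because rule (b) has expired. Therefore
$$P\ge\tau R+\int_\beta^1\Big(1-t+\frac{\beta\tau}t+\frac{t^2-\beta^2}{2t}\Big)dt>0.305.\qquad∎$$

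**Remark.** To tolerate small errors, fix $\eta\in(0,1)$ and treat $v_i$ as $\hat v_i$ whenever $|1-\hat v_i/v_i|\le\eta$. Break any resulting tie in favor of the rounded value. The ratio is then always at least $R\frac{1-\eta}{1+\eta}$, and is at least $\frac{1-\epsilon}{1+\epsilon}$ when $\epsilon\le\eta$.

## 5 Upper Bound for a Random Position

We now let the favorite's position have any distribution, which may depend on the predictions.

**Theorem 3.** *Suppose that, given the favorite's position, the regular candidates arrive in uniformly random order. Then no consistent algorithm has robustness $0.365$.*

*Proof.* Suppose one does, and put $r=0.3648$. Let $\beta$ be the random fraction of regular candidates that precede the favorite. We use the construction in Appendix A.1. Its first instance gives $\mathbb E[1-\beta]\ge r$.

Run its simulation up to time 1, with an exactly predicted favorite. For each value of $\beta$, this gives a stream rule with horizon 1 that hires nothing unless an item arrives before $\beta$. These rules satisfy $\mathbb E[W_m]\ge r$ for $m\le M$.

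Apply Lemma 2 with horizon 1, so that $b=1$, $T(b)=1/e$ and $L_m=W_m$. Put $h=1-z(1-\beta)$. For $t>\beta$ we have $s_k-a_{k+1}\ge((t-\beta)/t)^k$, which gives $\Gamma(t)\ge1/h$. Hence
$$\int_0^1\lambda(x)\Gamma(t)\,dt\ge\frac1{zh}\int_h^1\lambda(u)\,du\ge\frac1z\ln\frac1h.$$
The last step is an equality for $h\ge1/e$. For smaller $h$ it follows from $1/(eh)\ge\ln(1/h)$.

Average (2) over $\beta$ and apply Jensen's inequality:
$$r(1-z^M)\le\frac1{ez}+\frac pz\ln(1-zr).$$
At $z=0.9$ the right side is below $0.3646$. This is a contradiction for large $M$. ∎

## 6 Concluding Remarks

The best robustness of a consistent pinned algorithm lies between $0.30388$ and $0.30391$. To match random order, an algorithm must therefore randomize the favorite's position or also schedule other candidates. The first option alone cannot reach $1/e$. Our upper bounds do not cover schedules that control several candidates or that adapt to the observed values.

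## A Appendix

### A.1 Proof of Lemma 1

Take $n$ large, $K\ge\max(2,3/\eta)$, and $\hat v_i=K^{-i}$. All true values below are distinct powers of $K$. So the algorithm hires the best candidate with probability at least $r+2\eta/3$.

First let $v_1=K^{-n-1}$ and keep all other predictions exact. Consistency forbids a hire before $\beta$, and candidate 2 is best. Hence $1-\beta\ge r$.

**Removing numerical values.** Call a candidate *raised* if its value lies in $\{K,K^2,\dots\}$. We consider instances with at most $M+1$ raised candidates and all other predictions exact.

Given the order, the arrival times can be regarded as internal randomness. The algorithm is then described by its probability of hiring the current candidate, given the order, the values so far, and no earlier hire.

For $j\le M+1$, color each set of $j$ raised values by the list of these probabilities, rounded down to multiples of $\eta/(3n)$. The list ranges over all orders and all ways to place the $j$ values in a prefix. There are finitely many colors. By Ramsey's theorem, there is an infinite set of values on which the color depends only on $j$.

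On those values, the algorithm agrees, except with probability $\eta/3$, with an algorithm $\mathcal A$ that uses only the relative ranks of raised values. We leave its behavior before the first raised candidate unchanged.

**Embedding a stream.** Draw the order, and let $\tilde\beta$ be the fraction of regular candidates that precede the favorite. Cut $[0,\beta]$ into equal intervals, one for each of these candidates in order. Cut $[\beta,1]$ likewise for the rest.

Run $\mathcal A$, letting each stream item raise the candidate whose interval contains its arrival time. Stop if an item has no interval or falls in one already used.

For $m\le M$, compare the resulting tuple of candidates with a uniform tuple of distinct regular candidates, independent of the order. Their joint laws with the order have total variation distance at most
$$M\,\mathbb E|\tilde\beta-\beta|+\frac{M^2}{n-1}\le\frac M{\sqrt{n-1}}+\frac{M^2}{n-1}.$$
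This is at most $\eta/3$ for large $n$, uniformly in $\beta$. So the simulation hires the best candidate with probability at least $r$.

Its decisions before $\beta$ define a stream rule. If $\mathcal A$ hires anything other than a record item, the rule hires nothing.

**Three instances.** With one item and an exactly predicted favorite, $\mathcal A$ can succeed only before $\beta$. So $W_1\ge r$.

With $m-1$ items and the favorite raised above them all, $\mathcal A$ hires the favorite with some probability $q\ge r$.

Finally, take $m$ items and raise the favorite to second place. If the best item comes after $\beta$, the observations up to and including $\beta$ have the same law as in the previous instance. Thus
$$r\le W_m+(1-\beta)(S_{m-1}-q)\le L_m-(1-\beta)r.\qquad∎$$

### A.2 Proof of Lemma 2

With $m$ items, the $k$-th arrival is hired at time $t$ with density $\binom mk t^{k-1}(1-t)^{m-k}a_k(t)$. It is both hired and best with density $\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}a_k(t)$. Put
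$$H(t)=\sum_{k\ge1}a_k(t)\frac{(zt)^{k-1}}{x^{k+1}}.$$
The identity $\sum_m\binom mk z^m(1-t)^{m-k}=z^k/x^{k+1}$ gives
$$\sum_{m\ge1}z^{m-1}W_m=\int_0^\beta xH\,dt,\qquad \sum_{m\ge0}z^mS_m=\frac1p-z\int_0^\beta H\,dt.$$
Since $z(1-\beta)=1-b$,
$$\sum_{m\ge1}z^{m-1}L_m=\frac{1-b}{pz}+\int_0^\beta(x-1+b)H\,dt.\tag{9}$$

The probabilities of a hire and of no hire before $t$ sum to one. Weighting them by $z^m$ and summing over $m\ge0$ yields
$$z\int_0^tH+xH(t)+\Gamma(t)=\frac1p.\tag{10}$$
Multiply (10) by $\lambda(x)$ and integrate over $[0,\beta]$. We have $T(b)\le b$ and $\ln(b/T(b))=2-1/b$. So the coefficient of $H(t)$ becomes
$$x\lambda(x)+\int_x^b\lambda(u)\,du=\max\{x,T(b)\}-1+b\ge x-1+b.$$
The right side becomes $(T(b)-1+b-Y)/(pz)$. Substituting in (9) proves (2). ∎

### A.3 Numerical Values for Section 4

All the integrals are elementary. They follow from integration by parts and
$$\int_u^w\frac{(1-t)^m}t\,dt=\ln\frac wu-\sum_{j=1}^m\frac{(1-u)^j-(1-w)^j}j.$$
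With $\beta=0.69612$ and $\tau=0.39224$, the rounded values are as follows.

| Quantity | Value |
|---|---|
| $\ln(\beta/\tau)$, $\ln(1/\beta)$, $R/\beta$ | 0.573648, 0.362233, 0.436534 |
| $\psi(\tau)$, $R+R^2$ | 0.396234, 0.396223 |
| $\psi'(s)+\ln(s/\tau)$, for every $s$ | 0.01018 |
| $R^2$, $R^3$ | 0.09234, 0.02806 |
| $D_2$, $D_3$ | 0.05148, 0.02580 |
| $C_1$, $C_2$ | 0.03914, 0.01656 |
| $\int_\tau^\beta(1-\tau/t)(1-t)\,dt$ | 0.03270 |
| $\int_\beta^1(1-\beta/t)\,dt$ | 0.05172 |
| $\tau\ln(1/\tau)$ | 0.36709 |
| $\int_\tau^1(\tau/t)(1-(1-t)^3)\,dt$ | 0.34018 |
| $\int_\tau^1(1-s)^2(1+\ln s)\,ds$ | 0.02767 |
| $\int_\tau^1Q\,dt$, $\int_\tau^1(\tau+(1-t)Q)\,dt$ | 0.31322, 0.32788 |
| $\int_\tau^1(t^2+\tau^2)/(2t)\,dt$ | 0.28353 |
| The bound in Case (4.3) | 0.30536 |
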